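# The Exact Regret of Sparse Additive Contextual Bandits at Generic Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse additive rewards let a contextual bandit use many covariates without a parametric model. We determine what learning costs in this model, including the leading constant. Consider two arms whose rewards are sums of $s$ univariate Sobolev functions of integer order $m\ge3$. There are $d$ covariates, and $\log d$ may grow as a power of the horizon $T$. If $s\ge4$, then on an open and dense set of instances the local minimax regret is asymptotic to $\mathsf C\,T^{1/(2m+1)}$. The constant $\mathsf C$ is given by an explicit integral and does not involve $d$. The rate is the square root of the bound stated for these instances by Wang, Zhang, and Zhang (2025). The constant is approached by a policy that is greedy after a warm start of negligible cost. The number four is sharp: with one, two, or three relevant covariates, there are generic instances whose local minimax regret has larger order.

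## 1. Introduction

A clinic choosing between two treatments usually records far more about each patient than matters for the choice. It knows neither which attributes matter nor the shape of their effects, and it sees the outcome only of the action it takes. Wang, Zhang, and Zhang (2025) model such problems as contextual bandits with sparse additive rewards. For Sobolev smoothness $m$ and margin exponent $\alpha$, they bound the regret of their algorithm SPARKLE by $\tilde O(T^{1-(2m-1)(1+\alpha)/(4m+2)}\log d)$. They give a lower bound of order $T^{1-m(1+\alpha)/(2m+1)}$ when $\alpha m\le1$, and they conjecture that the gap can be closed.

Typically the two reward functions cross transversally, so that $\alpha=1$. The upper bound then has order $T^{2/(2m+1)}$. The lower bound does not apply, although its formula suggests $T^{1/(2m+1)}$.

There is reason to doubt this rate. It comes from estimation in $L_2$, whereas regret is governed by errors on the decision boundary. The boundary is a null set, and a Sobolev function can hide a narrow spike there. With a single covariate, such spikes force regret of order at least $T^{1/(2m)}$.

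We show that additivity removes this obstacle once four covariates are relevant. Seen through any one coordinate, the decision boundary is spread out, so regret becomes a weighted $L_2$ loss for each component. Seen through the same coordinate, the deterministic optimal policy looks randomized, so exploitation supplies the data needed to estimate that component. These two facts lead to an exact answer.

### 1.1. Main Contributions

**1.1.1. Algorithm Design.** Our policy selects covariates during a short warm start and afterwards always pulls the arm that it estimates to be better. Where both arms are well sampled, it uses least squares followed by blockwise Stein shrinkage. Near the extreme points of an arm's optimal region, data for that arm become scarce, and the policy switches to a graded mesh.

**1.1.2. Theoretical Guarantees.** For every generic instance with $s\ge4$, the local minimax regret is asymptotic to

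$$\Big(\frac{(2m+1)QT}{2}\Big)^{\frac1{2m+1}}\Big(\frac{mI}{\pi}\Big)^{\frac{2m}{2m+1}},\qquad I=\sigma^2\sum_{j}\int_0^1 b_j^{\,1+\frac1{2m}}\Big(\frac1{a_{1,j}}+\frac1{a_{2,j}}\Big).$$

Here $Q$ is the squared Sobolev radius and $\sigma^2$ is the noise variance. The functions $b_j$ and $a_{k,j}$ are the densities, along coordinate $j$, of the decision boundary and of the optimal region of arm $k$. We do not assume that the $a_{k,j}$ are bounded below.

Theorem 3 is the precise statement. It establishes the suggested rate at generic instances, with no factor of $\log T$ or $\log d$. Theorem 4 shows that the rate can fail for each $s\le3$. Thus additional relevant covariates can lower the order of the regret.

### 1.2. Related Literature

Regret rates for Hölder rewards are due to Rigollet and Zeevi (2010), Perchet and Rigollet (2013), and Hu et al. (2022). Flynn et al. (2025) treat sparse expansions, and Ma and Cai (2026) treat single-index rewards. We know of no published exact constant in these models. For linear rewards, Bastani et al. (2021) show that greedy policies can be rate optimal. Our use of a preliminary estimate to settle the easy decisions follows Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020).

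Exact constants in nonparametric estimation begin with Pinsker (1980). We borrow the local formulation from Golubev (1991), blockwise shrinkage from Efromovich and Pinsker (1984), and the van Trees method from Gill and Levit (1995). Horowitz et al. (2006) and Gregory et al. (2016) obtain sharp results for one additive component in offline regression by undersmoothing and then resmoothing, and our main estimator follows that pattern.

Logarithmic water-filling over ellipsoids appears in predictive density estimation (Xu and Liang 2010). Boundary-integral expansions of excess risk appear in classification (Samworth 2012). In our problem, both the design and the loss are generated by the unknown rewards, and they degenerate together.

We write $\|\cdot\|_q$ for Lebesgue norms, $|S|$ for Lebesgue measure, and $h_t=t^{-1/(2m+1)}$. Section 2 gives the model, Section 3 its geometry, Section 4 the policy, and Section 5 the regret analysis. Section 6 concludes. The longer proofs are in the e-companion.

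## 2. Problem Formulation

In round $t$ the decision-maker observes $X_t\in[0,1]^d$, pulls an arm $A_t\in\{1,2\}$, and receives $Y_t=f_{A_t}(X_t)+\varepsilon_t$. The regret of a policy $\Pi$ is

$$R_T(\Pi,f)=\mathbb E\sum_{t=1}^T\Big(\max_kf_k(X_t)-f_{A_t}(X_t)\Big).$$

We call $g=f_1-f_2$ the *contrast*. To *follow* a function $\hat g$ means to pull arm 1 exactly when $\hat g(X_t)>0$.

### 2.1. Sparse Additive Reward Model

Fix an integer $m\ge3$. For an unknown set $J$ of $s$ coordinates,

$$f_k(x)=\sum_{j\in J}f_{k,j}(x_j),\qquad f_{k,j}\in H^m[0,1].$$

The Sobolev space $H^m$ is the reproducing kernel Hilbert space of the Matérn kernel of order $m-\frac12$, with an equivalent norm. For additive $u$, put $|u|_m^2=\sum_j\|u_j^{(m)}\|_2^2$. The number $s$ is fixed, while $d$ may grow with $T$. We label $J=\{1,\dots,s\}$ and regard the rewards as functions on $[0,1]^s$.

On an interval $c$ there is an orthonormal basis $(\phi_{c,i})_{i\ge1}$ of $L_2(c)$, with $\phi_{c,1}$ constant, and a nondecreasing sequence $(\lambda_{c,i})$ such that

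$$\int_c(u^{(m)})^2=\sum_i\lambda_{c,i}\langle u,\phi_{c,i}\rangle^2\quad(u\in H^m(c)),\qquad \lambda_{c,i}\sim(\pi i/|c|)^{2m}.\tag{1}$$

The space $H_0^m(c)$ has its own basis satisfying (1). Both bases come from the spectral theorem. The asymptotics follow from the min-max principle, since each space differs from the periodic Sobolev space by $m$ dimensions.

### 2.2. Basic Assumptions

**Assumption 1 (Covariates).** The $X_t$ are i.i.d. The vector $X_J$ has a fixed, continuous, positive density $p$ on $[0,1]^s$. There is a fixed $c_0>0$ such that

$$\operatorname{Var}\sum_{j\le d}u_j(X_j)\ge c_0\sum_{j\le d}\|u_j\|_2^2$$

for all continuous $u_j$ with $\int u_j=0$. Finally, $\log d\le T^\xi$ for some $0<\xi<1/(2m+1)$.

The variance condition holds if the joint density on $[0,1]^d$ is bounded below. It also holds for independent coordinates whose densities are bounded below.

**Assumption 2 (Noise).** The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$ and independent of the covariates.

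**Definition 1 (Generic instance).** For a contrast $g=\sum_jg_j$, let $E_j$ consist of $0$, $1$, and the zeros of $g_j'$. The instance is *generic* if:

1. for each $j\in J$, we have $g_j'(0)g_j'(1)\ne0$, $g_j''\ne0$ wherever $g_j'=0$, and $g_j$ is one-to-one on $E_j$;
2. $g$ does not vanish on the finite set $\prod_jE_j$.

Genericity is an open condition because $H^m\subset C^2$. It is also dense, since it can be achieved by adding small linear functions (Sard's theorem), small bumps, and a small constant. Condition 2 gives $\nabla g\ne0$ on $\{g=0\}$, which is the gradient condition in Lemma 1 of Wang et al. (2025).

### 2.3. Local Minimax Regret

Fix a generic instance $f^0$ whose contrast $g^0$ takes both signs, and fix $0<Q\le L$. Let $\mathcal N_r$ be the set of pairs $f$, additive in $x_J$, such that

$$\|f_k-f_k^0\|_\infty\le r,\qquad |f_k-f_k^0|_m^2\le L\quad(k=1,2),\qquad |g-g^0|_m^2\le Q.$$

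The local minimax regret is $\mathcal R_T(r)=\inf_\Pi\sup_{f\in\mathcal N_r}R_T(\Pi,f)$. By interpolation, $g\to g^0$ in $C^2$ uniformly over $\mathcal N_r$ as $r\to0$. Assumptions 1 and 2 are in force throughout.

## 3. Geometry of the Decision Boundary

### 3.1. Boundary Measure

Let $s\ge2$. On $\Gamma=\{g^0=0\}$ define the measure $\nu=p\,dS/|\nabla g^0|$, where $dS$ is surface measure. Its $j$-th marginal has a density $b_j$ (see Section EC.6).

Write $g^{[1]}=g$ and $g^{[2]}=-g$. Let $a_{k,j}$ be the $j$-th marginal density of $p\,\mathbb 1\{g^{0[k]}>0\}$. It is continuous, by dominated convergence. Define

$$I=\sigma^2\sum_{j\in J}\int_{\{b_j>0\}} b_j^{1+\frac1{2m}}\Big(\frac1{a_{1,j}}+\frac1{a_{2,j}}\Big),\qquad \mathsf C(I)=\Big(\frac{(2m+1)Q}2\Big)^{\frac1{2m+1}}\Big(\frac{mI}\pi\Big)^{\frac{2m}{2m+1}}.$$

We will use the identity

$$\mathsf C(I)\,T^{\frac1{2m+1}}=\frac{mI\omega_T(I)}\pi,\qquad\text{where }\ \omega_T(I)=\Big(\frac{(2m+1)\pi QT}{2mI}\Big)^{\frac1{2m+1}}.\tag{2}$$

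Divide each coordinate axis into intervals of equal length $\ell$, called *cells*. A cell carries the label of its coordinate. The next result bounds regret by a sum of univariate losses.

**Proposition 1 (Quadratic regret).** *Let $s\ge4$. Each $b_j$ has a continuous version. Given $\ell$ and $\epsilon>0$, there are $i_0$, $C$, and $\epsilon'>0$ with the following property. Suppose that $g-g^0$ and $e$ are additive, with components of $C^2$ norm at most $\epsilon'$ on every cell. Then the one-round regret of following $g+e$ is at most*

$$\frac12\sum_j\int(b_j+\epsilon)e_j^2+C\sum_j\sum_{c}\sum_{i\le i_0}\langle e_j,\phi_{c,i}\rangle^2,$$

*where $c$ runs over the cells of coordinate $j$.*

### 3.2. Tips

For a contrast $g$, let $\gamma_{k,l}=\max g_l^{[k]}-g_l^{[k]}\ge0$ and $\delta_{k,j}(z)=\max\{g^{[k]}(x):x_j=z\}$. Then

$$g^{[k]}(x)=\delta_{k,j}(x_j)-\sum_{l\ne j}\gamma_{k,l}(x_l).\tag{3}$$

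A *tip* is a zero of some $\delta_{k,j}$. It is a point where the projection of arm $k$'s optimal region on axis $j$ ends. At a generic instance no tip lies in $E_j$. Hence the tips are finitely many, interior, and simple zeros.

Let $\kappa=\kappa_{k,j}=\sum_{l\ne j}\kappa_l$, where $\kappa_l=\frac12$ if the maximizer of $g_l^{[k]}$ is interior and $\kappa_l=1$ otherwise. Under Lebesgue measure, $\gamma_{k,l}$ has a density of order $y^{\kappa_l-1}$ near zero. By the beta integral,

$$\sum_{l\ne j}\gamma_{k,l}(x_l)\ \text{ has a density }\asymp y^{\kappa-1}\ \text{ for small }y>0.\tag{4}$$

These statements hold uniformly, with the same $\kappa$, in a $C^2$ neighborhood of $g^0$.

At $g^0$, the density $a_{k,j}$ is positive where $\delta_{k,j}>0$, and $b_j$ vanishes where $\delta_{k,j}<0$. Near a tip, (3) and (4) give $a_{k,j}\asymp\delta_{k,j}^\kappa$ and $b_j\lesssim\delta_{k,j}^{\kappa-1}$. So the corresponding integrand in $I$ is $\lesssim\delta_{k,j}^{-1+(\kappa-1)/(2m)}$. If $s\ge4$, then $\kappa\ge\frac32$, and therefore

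$$0<I<\infty.$$

## 4. A Greedy Additive Stein Policy

The policy uses $m,\sigma,T,\xi$ and three tuning constants: a depth $\eta$, the cell width $\ell$, and an integer $\Lambda$. It does not use $f^0,p,J,s,Q$, or $L$. Put

$$D=\Lambda^2,\qquad w=1/\log T,\qquad n_0=\lceil T^{\xi'}\rceil,\quad\text{where }\xi<\xi'<\tfrac1{2m+1}.$$

If a step below is undefined, the policy pulls arm 1.

### 4.1. Algorithm

**Warm start.** Pull each arm $n_0$ times. For each arm, solve the convex problem of least squares over

$$\Big\{u_0+\sum_{j\le d}u_j(x_j):\ \textstyle\int u_j=0,\ \ |u_0|+\sum_j\|u_j\|_{H^m}\le\log T\Big\}.$$

Let $\hat J$ be the set of coordinates whose two fitted components differ by more than $w$ in $L_2$. Discard the other coordinates and repeat the fit. Call the fitted contrast $\bar g$, and define $\bar\delta_{k,j}$ from it. Let $Z_{k,j}$ be the union of the cells on which $\bar\delta_{k,j}\ge\eta$, and let $Z_k=\prod_jZ_{k,j}$.

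**Decisions.** Number the remaining rounds $t=1,2,\dots$.

1. If $t\le2n_0$ or $|\bar g(X_t)|>w$, follow $\bar g$.
2. Otherwise, if $X_t\in Z_1\cap Z_2$, follow the bulk estimate $\hat g^{t-1}$ of Section 4.2.
3. Otherwise, follow the current estimate of the tip whose zone contains $X_t$, as in Section 4.3.

### 4.2. Bulk Estimates

Arm $k$ is always pulled on $S_k=\{x\in Z_k:\bar g^{[k]}(x)>w\}$. Given the warm start, the data falling in $S_k$ are therefore i.i.d.

After $t\ge n_0$ rounds, let $N_t=D\lceil1/(\Lambda h_t)\rceil$. Fit the data in $S_k$ by least squares over the additive functions on $Z_k$ whose components use the first $N_t$ basis functions of each cell.

Normalize the components of additive functions on $Z_k$, including $f_k$, so that all but the first integrate to zero over $Z_{k,j}$. This gives estimated basis coefficients for the targets $f_1$ and $f_2$. Their differences, on the cells common to both arms, estimate the coefficients of the target $g$.

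For each target and cell, split the coefficients into consecutive blocks $B$ of size $D$. Replace the fitted block $\tilde\theta_B$ by

$$\hat\theta_B=\big(1-V_B/\|\tilde\theta_B\|^2\big)_+\tilde\theta_B.$$

Here $V_B$ is the trace of the covariance of $\tilde\theta_B$ given the covariates, which is computable from the design. Blocks beyond $N_t$ are estimated by zero. Denote the resulting estimates by $\hat f_1^t$, $\hat f_2^t$, and $\hat g^t$.

### 4.3. Tip Estimates

The *zone* $\mathcal T$ of a zero $\bar z$ of $\bar\delta_{k,j}$ consists of the points $x$ such that $|\bar g(x)|\le w$, $x_j\notin Z_{k,j}$, and $\bar z$ is the zero of $\bar\delta_{k,j}$ nearest to $x_j$. We describe the case $k=1$ and $\bar\delta_{1,j}'(\bar z)>0$. The other cases are symmetric.

Compute $\kappa$ from $\bar g$ and put $\beta=(2m+1)/(2m+\kappa)$. Let $t_q=2^qn_0$. During epoch $q\ge1$, which consists of the rounds $t_{q-1}<t\le t_q$, the zone uses a fixed estimate $\tilde g_q$, starting with $\tilde g_1=\bar g$. So arm 1 is pulled throughout

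$$U_q=\{\bar g>w\}\cup\{x\in\mathcal T:\tilde g_q(x)>0\}.$$

At the end of the epoch, the policy does the following.

1. It sets $\hat z=\inf\{x_j:x\in U_q,\ |x_j-\bar z|\le\eta\}$ and $y_i=(ih_{t_q})^\beta$.
2. It forms $M_1=(\hat z-y_1,\hat z+y_1]$ and $M_i=(\hat z+y_{i-1},\hat z+y_i]$ for $i\ge2$, stopping once the intervals reach $Z_{1,j}$.
3. On each $M_i$, it fits a polynomial of degree $m-1$ by least squares to $Y_t-\sum_{l\ne j}\hat f_{1,l}^{t_{q-1}}(X_{t,l})$. It uses the rounds of the epoch with $X_t\in U_q$ and $X_{t,j}\in M_i$.

With $\tilde f$ the resulting piecewise polynomial, the next estimate is

$$\tilde g_{q+1}(x)=\tilde f(x_j)+\sum_{l\ne j}\hat f_{1,l}^{t_{q-1}}(x_l)-\hat f_2^{t_{q-1}}(x).$$

When $x_j$ lies to the left of $M_1$, we set $\tilde g_{q+1}(x)=-1$.

## 5. Regret Analysis

### 5.1. Regret Decomposition

In Sections 5.1–5.3 and their proofs, $s\ge4$. The quantities $\eta,\ell,1/\Lambda,r,1/T$ are taken small in this order, and all bounds are uniform over $\mathcal N_r$. We distinguish three kinds of constants:

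- $C_0$ and the constants in $\lesssim$ and $\asymp$ do not depend on $\eta,\ell,\Lambda$;
- $C$ may depend on $\eta$ and $\ell$;
- the constants in $O(\cdot)$ may depend on all three.

"With high probability" means outside an event of probability $O(T^{-3})$. We use $O(T)$ such events, so their failure adds $O(1)$ to the regret. Expectations below are conditional on the warm start and restricted to these events.

Proposition 2 shows that following $\bar g$ is optimal where $|\bar g|>w$. Hence

$$R_T\le O(n_0)+R^{\rm bulk}+R^{\rm tip},\tag{5}$$

where the last two terms are the regrets incurred under decision rules 2 and 3.

### 5.2. Reward Function Estimation

Let $2\delta_*$ be the smallest of $\max g^0$, $\max(-g^0)$, and the oscillations $\operatorname{osc}g_j^0=\max g_j^0-\min g_j^0$. Let $W_{k,l}$ be the union of the cells on which $\delta_{k,l}\ge\delta_*$ at $g^0$. These cells are well sampled, in the sense that $a_{k,l}\gtrsim1$ on them.

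**Proposition 2 (Warm start).** *With high probability, the following hold.*

*(a) $\hat J=J$, $\|\bar g-g\|_\infty\le n_0^{-1/5}$, and $\|\bar g-g\|_{C^2}=o(1)$.*

*(b) $W_{k,l}\subset Z_{k,l}$, and the zones partition $\{|\bar g|\le w\}\setminus(Z_1\cap Z_2)$. If $x$ lies in the zone of a zero of $\bar\delta_{k,j}$, then*

$$|\delta_{k,j}(x_j)|\le2\eta,\qquad\sum_{l\ne j}\gamma_{k,l}(x_l)\le3\eta,\qquad x_l\in W_{k',l}\ \text{ for all }(k',l)\ne(k,j).$$

For a cell $c$ of $Z_{k,j}$, let $v_{k,c}=(1+C_0\eta)\sigma^2/\min_ca_{k,j}$, with $C_0$ sufficiently large. Put $v_c=v_{k,c}$ for the target $f_k$ and $v_c=v_{1,c}+v_{2,c}$ for the target $g$. For a block $B$ of $c$ with true coefficients $\theta_B$, define

$$\mathcal L_t(B)=\frac{Dv_c\|\theta_B\|^2}{Dv_c+t\|\theta_B\|^2}.$$

**Proposition 3 (Bulk).** *Let $n_0\le t\le T$.*

*(a) With high probability, for each target and on each of its cells, the error of the estimated component is $O(h_t^{m-1/2})$ in sup norm and $O(h_t^{m-5/2})$ in $C^2$.*

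*(b) For each target and every set $\mathcal B$ of its blocks,*

$$\mathbb E\sum_{B\in\mathcal B}\|\hat\theta_B-\theta_B\|^2\le\Big(1+\frac1\Lambda\Big)\sum_{B\in\mathcal B}\mathcal L_t(B)+\frac{C}\Lambda h_t^{2m}.$$

*(c) $\mathbb E\|\hat f_{k,l}^t-f_{k,l}\|_{L_2(W_{k,l})}^2\lesssim h_t^{2m}$.*

**Proposition 4 (Tips).** $R^{\rm tip}\lesssim\eta^{1/(4m+2)}\,T^{1/(2m+1)}$.

### 5.3. Regret Upper Bound

**Theorem 1.** *Let $s\ge4$ and $\epsilon>0$. If $\eta,\ell,1/\Lambda,r$ are chosen small enough in this order, then the policy of Section 4 satisfies*

$$\limsup_{T\to\infty}T^{-\frac1{2m+1}}\sup_{f\in\mathcal N_r}R_T\le\mathsf C(I)+\epsilon.$$

*Proof.* Let $c$ run over the cells common to both arms, and put $b_c=\max_cb_j+\ell$. Apply Proposition 1 with tolerance $\ell$, taking $e_j=\hat g_j^t-g_j$ on these cells and $e_j=0$ elsewhere. Proposition 3(a) verifies its hypothesis.

Bound both of its terms by Proposition 3(b), one cell at a time. The blocks that meet $\{i\le i_0\}$ have $\mathcal L_t(B)=O(1/t)$. Summing over $t$, and bounding the sum of $\mathcal L_t(B)$ by its integral over $[0,T]$, gives

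$$R^{\rm bulk}\le\frac{1+1/\Lambda}2\sum_{c,B}b_cDv_c\log\Big(1+\frac{T\|\theta_B\|^2}{Dv_c}\Big)+\frac C\Lambda T^{\frac1{2m+1}}+O(\log T).\tag{6}$$

Let $\lambda_B$ be the smallest eigenvalue in block $B$. The series (1) converges for $g^0$. So, after removing a bounded number of initial blocks, we have $\lambda_B>0$ and $\sum\lambda_B\|\theta_B\|^2\le(1+\ell)Q$ throughout $\mathcal N_r$. The removed blocks contribute $O(\log T)$.

For $x\ge0$ and $y>0$,

$$\log(1+x)\le yx+\psi(y),\qquad \psi(y)=(y-1-\log y)\mathbb 1\{y<1\}.$$

Put $\mathcal I=\sum_c\ell v_cb_c^{1+1/(2m)}$ and $\omega=\omega_T(\mathcal I)$. Apply the inequality to each remaining block with $y=\lambda_B/(b_c\omega^{2m})$. By (1),

$$D\sum_{B}\psi\Big(\frac{\lambda_B}{b_c\omega^{2m}}\Big)\sim\frac{\ell b_c^{1/(2m)}\omega}\pi\int_0^1\psi(y^{2m})\,dy=\frac{\ell b_c^{1/(2m)}\omega}\pi\cdot\frac{4m^2}{2m+1}.$$

Half of the sum in (6) is therefore at most

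$$(1+\ell+o(1))\Big(\frac{TQ}{2\omega^{2m}}+\frac{2m^2\mathcal I\omega}{(2m+1)\pi}\Big)=(1+\ell+o(1))\frac{m\mathcal I\omega}\pi.$$

By (2), this equals $(1+\ell+o(1))\,\mathsf C(\mathcal I)\,T^{1/(2m+1)}$.

All the cells lie in the compact set where $\delta_{1,j},\delta_{2,j}\ge\eta/2$ at $g^0$. There the $a_{k,j}$ are continuous and positive, and $b_j$ is continuous. Hence $\limsup_{\ell\to0}\mathcal I\le(1+C_0\eta)I$. Now combine (5), (6), Proposition 4, and $n_0=o(T^{1/(2m+1)})$. ∎

### 5.4. Regret Lower Bounds

The lower bounds allow the policy to know $f^0$, $J$, and the covariate distribution.

**Theorem 2.** *Let $s\ge2$. For every $r>0$,*

$$\liminf_{T\to\infty} T^{-\frac1{2m+1}}\mathcal R_T(r)\ge\mathsf C(I).$$

*This includes the case $I=\infty$.*

Theorems 1 and 2 together give the main result.

**Theorem 3 (Exact regret).** *Suppose that $s\ge4$ and that $f^0$ is a generic instance whose contrast takes both signs. Then*

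$$\lim_{r\to0}\liminf_{T\to\infty}\frac{\mathcal R_T(r)}{T^{1/(2m+1)}}=\lim_{r\to0}\limsup_{T\to\infty}\frac{\mathcal R_T(r)}{T^{1/(2m+1)}}=\mathsf C(I)\in(0,\infty).$$

The condition $s\ge4$ cannot be relaxed.

**Theorem 4.** *Let $p\equiv1$ and $g^0(x)=\frac1{16}-\sum_{j\le s}(x_j-\frac13)^2$. This instance is generic, and for every $r>0$,*

$$\mathcal R_T(r)\gtrsim T^{\frac1{2m}}\ \ (s=1),\qquad\mathcal R_T(r)\gtrsim T^{\frac2{4m+1}}\ \ (s=2),\qquad\frac{\mathcal R_T(r)}{T^{1/(2m+1)}}\to\infty\ \ (s=3).$$

**Remark 1.** Tips are the reason we do not use the sup-norm bound in Theorem 1 of Wang et al. (2025). A ball in $\mathbb R^s$ is $\mathscr C$-regular in their sense. Consider $n$ uniform samples from the ball and a bump of width $h$ and height $h^{m-1/2}$ at a tip. The bump has bounded Sobolev norm, and its Kullback–Leibler divergence is $O(nh^{2m+(s-1)/2})$. Thus no estimator has sup-norm error of smaller order than $n^{-(m-1/2)/(2m+(s-1)/2)}$ uniformly over a Sobolev ball. For $s\ge4$, this is slower than the rate $n^{-(m-1/2)/(2m+1)}$ stated there.

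## 6. Conclusion

At a generic instance with at least four relevant covariates, the regret of a sparse additive bandit is determined by univariate marginals of the decision boundary and of the two optimal regions. Covariate selection is free to first order, and no exploration beyond the warm start is needed.

The result is local and asymptotic. It does not determine the worst-case rate under a general margin exponent. It assumes two arms, Gaussian noise, fixed $s$, and known $m$, and how small the tuning constants must be depends on the instance. Genericity also excludes relevant covariates that affect both arms identically. For $s\le3$ we have proved only lower bounds.

# E-Companion: Technical Proofs

## EC.1. Standard Tools

**Interpolation** (Adams and Fournier 2003). On a fixed interval, for $i=0,1,2$,

$$\|u^{(i)}\|_\infty\le C\|u\|_2^{1-\frac{2i+1}{2m}}\|u\|_{H^m}^{\frac{2i+1}{2m}}.\tag{7}$$

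Together with (1), this gives $\sup_z\sum_{i\le N}\phi_{c,i}(z)^2\le CN$ for either basis.

**Matrix Chernoff bound** (Tropp 2012). Let $\mathcal V$ be a finite-dimensional function space in which $\|u\|_\infty^2\le K\,\mathbb Eu(X)^2$. Take $n$ i.i.d. samples and $0<\epsilon<1$. Outside an event of probability $2\dim(\mathcal V)e^{-\epsilon^2n/(3K)}$, the sample mean of $u^2$ is within a factor $1\pm\epsilon$ of $\mathbb Eu^2$ for all $u\in\mathcal V$.

**Hoeffding's inequality in Hilbert space** (Pinelis 1994). A sum of $n$ independent centered vectors of norm at most $b$ has norm above $x$ with probability at most $2e^{-x^2/(2nb^2)}$.

**Testing bound** (Tsybakov 2009, Chapter 2). For every event $A$, $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

## EC.2. Proof of Proposition 1

In this proof, $w>0$ is a free parameter. Let $k_w$ be the uniform density on $[-w,w]$, and put $\nu_{u,w}=k_w(u(x))p(x)\,dx$ for additive $u$. By the coarea formula, $\nu_{g^0,w}\to\nu$ weakly as $w\to0$.

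*Step 1: Convergence of marginals.* Let $w\to0$, and let $u_j\to g_j^0$ in $C^2$ on every cell. We claim that the univariate marginal densities of $\nu_{u,w}$ converge uniformly and that the bivariate ones converge in $L_2$.

First replace $p$ by the indicator of a box whose sides lie inside cells. Let $\mu_j$ be the density of the image under $u_j$ of Lebesgue measure on the $j$-th side. By genericity, $u_j$ has boundedly many monotone pieces and $|\{|u_j'|\le y\}|\le Cy$. Hence

$$\int\mu_j^{7/4}\le C\int|u_j'|^{-3/4}\le C.$$

Outside a finite set of values, $\mu_j$ converges pointwise. It therefore converges in $L_{3/2}$ and in $L_1$. By Young's inequality, convolutions of two or more of the $\mu_j$ converge in $L_3$. Convolutions of three or more converge uniformly to continuous limits.

Let $\mu_{-j}$ and $\mu_{-jl}$ be the convolutions over all coordinates except those indicated. On the sides of the box, the marginal densities are

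$$(\mu_{-j}*k_w)(-u_j(z))\qquad\text{and}\qquad(\mu_{-jl}*k_w)(-u_j(z)-u_l(z')).$$

Since $s-1\ge3$, the first converges uniformly. For the second, Hölder's inequality gives, for any $\psi$,

$$\iint\psi(-u_j-u_l)^2\le\|\psi\|_3^2\,\|\mu_j*\mu_l\|_3.$$

Since $s-2\ge2$, the function $\mu_{-jl}*k_w$ converges in $L_3$. We may thus replace it by a fixed continuous function with arbitrarily small $L_2$ error, and convergence follows.

The density $p$ is a uniform limit of linear combinations of such indicators, and the marginals for $p\equiv1$ stay bounded in the two norms. This proves the claim. The limits are the marginal densities $b_j$ and $b_{jl}\in L_2$ of $\nu$. Each $b_j$ is continuous, as a uniform limit of the continuous marginals of $\nu_{g^0,w}$.

*Step 2: Regret.* Let $\Phi_w(y)=\int_{-\infty}^yk_w$. The set $\{g+e=0\}$ is null, so the regret equals

$$\lim_{w\to0}\mathbb E\big[g\,(\Phi_w(g)-\Phi_w(g+e))\big]=\lim_{w\to0}\int_0^1\!\!\int(-ge)\,d\nu_{g+\tau e,w}\,d\tau.$$

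On the support of $\nu_{g+\tau e,w}$ we have $-ge\le\tau e^2+w|e|$. These measures have bounded mass. The regret is thus at most

$$\frac12\limsup_{w\to0}\sup_{0\le\tau\le1}\int e^2\,d\nu_{g+\tau e,w}.$$

Expand $e^2=(\sum_je_j)^2$. For small $\epsilon'$, Step 1 bounds each diagonal term by $\int(b_j+\epsilon/2)e_j^2$.

Let $P$ project onto the first $i_0$ basis functions of each cell. For large $i_0$ and small $\epsilon'$, each bivariate density is within $\epsilon/(2s)$ of $(P\otimes P)b_{jl}$ in $L_2$. Each cross term is then at most

$$\frac\epsilon{2s}\|e_j\|_2\|e_l\|_2+\|b_{jl}\|_2\|Pe_j\|_2\|Pe_l\|_2.$$

Summing over $j\ne l$ completes the proof. ∎

## EC.3. Proof of Proposition 2

*(a)* For large $T$ the true reward is feasible. The error $e$ of a fit is a sum of univariate functions with total $H^m$ norm at most $2\log T$. Let $K_z$ represent evaluation at $z$ in $H^m$, and let $\mathbb P_n$ denote the average over the arm's $n_0$ samples. The least squares inequality and the reproducing property give

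$$\mathbb P_ne^2\le4\log T\,\max_j\|\mathbb P_n\,\varepsilon K_{X_j}\|,\qquad|(\mathbb P_n-\mathbb E)e^2|\le4\log^2T\,\max_{j,l}\|(\mathbb P_n-\mathbb E)K_{X_j}\otimes K_{X_l}\|.$$

Truncate the noise symmetrically at $\log T$. Hoeffding's inequality and a union bound show that, with high probability,

$$\mathbb Ee(X)^2\lesssim\log^2T\,\sqrt{\log(dT)/n_0}.$$

By Assumption 1, every centered component of $e$ then has $L_2$ norm at most a negative power of $T$. The centered components of $g$ vanish off $J$ and have norms bounded below on $J$. So $\hat J=J$.

The fit restricted to $J$ obeys the same bound with $s$ in place of $d$. Its $L_2$ error is at most $n_0^{-1/4}$, up to logarithms. Now apply (7), noting that $\frac14(1-\frac1{2m})\ge\frac5{24}>\frac15$ and $m>\frac52$.

*(b)* The inclusion $W_{k,l}\subset Z_{k,l}$ holds once $\eta<\delta_*/2$. Suppose that $|\bar g(x)|\le w$ and, say, $x_j\notin Z_{1,j}$. Then $|g(x)|\le2w$, and $\delta_{1,j}(x_j)\le2\eta$ because the cells are short. The first two inequalities follow from (3). In particular, $x_j$ is within distance $\lesssim\eta$ of a zero of $\bar\delta_{1,j}$.

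For $l\ne j$, we have $\delta_{1,l}(x_l)\ge\max g-3\eta$. For arbitrary $l$, choose $j'\notin\{j,l\}$. By (3),

$$\delta_{2,l}(x_l)\ge-g(x)+\gamma_{2,j'}(x_{j'})\ge\operatorname{osc}g_{j'}-3\eta-2w.$$

These bounds give $x_l\in W_{k',l}\subset Z_{k',l}$ for all $(k',l)\ne(1,j)$. So $x$ lies in exactly one zone. ∎

## EC.4. Proof of Proposition 3

Consider arm 1, drop its subscript, and write $N=N_t$. Put $\|u\|_S^2=\mathbb Eu^2\mathbb 1_S$. Let $\alpha_j$ and $\alpha_{jl}$ be the marginal densities of $p\mathbb 1_S$.

*Step 1: The design.* Let $O_l=\{\gamma_l\le\eta/(4s)\}\subset Z_l$. By (3), $S$ contains the product set $Z_j\times\prod_{l\ne j}O_l$ for each $j$. Under the uniform law on a product set, the variances of additive components add. So $\|u\|_S^2$ controls the variance of each $u_j$ on $Z_j$, and the triangle inequality then controls the remaining constant. For normalized components,

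$$\sum_j\|u_j\|_{L_2(Z_j)}^2\le C\|u\|_S^2.\tag{8}$$

Next we show that

$$a_j(z)-\alpha_j(z)\lesssim\eta\,a_j(z)\qquad(z\in Z_j).\tag{9}$$

A point of $\{g^0>0\}$ with $x_j=z$ can fail to be in $S$ in two ways.

First, it may have $\bar g\le w$, which forces $0<g^0\le2r+2w$. The measure of these points in the slice tends to zero uniformly as $r,w\to0$, while $a_j\ge1/C$ on $Z_j$.

Second, it may have $x_l\notin Z_l$ for some $l\ne j$. Then $0<\delta_l(x_l)\le2\eta$ at $g^0$, and these points have measure $\lesssim\eta$. By (3), such points exist only if $\gamma_j(z)\le2\eta$, in which case $a_j(z)\gtrsim1$. This proves (9).

*Step 2: Least squares.* By (8), the Chernoff bound applies to the fitting space restricted to $S$, with $K=CN$. So with high probability the empirical squared norm is within a factor $1\pm\eta$ of $\|\cdot\|_S^2$ on this space.

By (1) and (7), the part of $f_1$ beyond the first $N$ coefficients has squared $L_2$ norm at most $CN^{-2m}$ and squared sup norm at most $CN^{1-2m}$. Since $N\log T=o(t)$, Bernstein's inequality bounds its empirical squared norm by $CN^{-2m}$ with high probability.

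Condition on covariates satisfying these two events. The fitted coefficients are

$$\tilde\theta=\theta+\text{bias}+\zeta,\qquad\|\text{bias}\|^2\le CN^{-2m},$$

where $\zeta$ is centered Gaussian and its covariance has operator norm at most $C/t$.

We need a sharper bound on the individual variances. For a basis function $\phi$ on a cell of $Z_j$ and any normalized additive $u$,

$$\langle u_j,\phi\rangle=\mathbb E\Big[u(X)\mathbb 1_S\frac{\phi(X_j)}{\alpha_j(X_j)}\Big]-\sum_{l\ne j}\langle u_l,\mathcal K_l\phi\rangle,$$

where $\mathcal K_l$ is the integral operator with bounded kernel $\alpha_{jl}/\alpha_j$. By Cauchy–Schwarz and (8),

$$\langle u_j,\phi\rangle^2\le\|u\|_S^2\Big((1+\eta)\int\frac{\phi^2}{\alpha_j}+C\sum_l\|\mathcal K_l\phi\|_2^2\Big).$$

The variance of a least squares coefficient is $\sigma^2/t$ times its squared dual norm with respect to the empirical norm. Also, the $\mathcal K_l$ are Hilbert–Schmidt, so $\sum_i\|\mathcal K_l\phi_{c,i}\|_2^2\le C$. With (9), this gives

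$$V_B\le(Dv_c+C)/t.\tag{10}$$

The two arms use disjoint rounds, so their noise terms are independent. Hence (10) and the bounds on the bias and covariance also hold for the target $g$.

*Step 3: Shrinkage.* Write the shrinkage map as $y\mapsto y-\psi(y)$, where $\psi(y)=y\min(1,V/\|y\|^2)$. The map $\psi$ is 1-Lipschitz, and $\|\psi\|^2\le V$.

Let $y\sim N(\theta,\Sigma)$ with $\operatorname{tr}\Sigma=V$. Define $H(x)=2V-x$ for $x\le V$ and $H(x)=V^2/x$ for $x>V$. Gaussian integration by parts gives

$$\mathbb E\|y-\psi(y)-\theta\|^2=V+\mathbb E\big[\|\psi\|^2-2\operatorname{tr}(\Sigma\nabla\psi)\big]\le V-\mathbb EH(\|y\|^2)+4\|\Sigma\|.$$

The function $H$ is convex. By Jensen's inequality, the right side is at most

$$\frac{V\|\theta\|^2}{V+\|\theta\|^2}+4\|\Sigma\|.$$

The first term is increasing and 1-Lipschitz in $V$. By (10), shrinking $\theta_B+\zeta_B$ therefore has risk at most $\mathcal L_t(B)+C/t$.

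There are at most $C/(\Lambda h_t)$ fitted blocks, so the terms $C/t$ sum to at most $Ch_t^{2m}/\Lambda$. The bias moves the output by at most twice its norm. Its squared norm and that of the unfitted coefficients are at most $C\Lambda^{-2m}h_t^{2m}$. Part (b) follows from $(x+y)^2\le(1+1/\Lambda)x^2+(1+\Lambda)y^2$.

*Step 4: Parts (a) and (c).* Since $N$ is at least a power of $T$, we have $\|\zeta\|^2\le CN/t$ with high probability. Shrinkage changes the coefficients by a squared distance of at most $\sum_BV_B\le CN/t$. On each cell the error is thus $O(h_t^m)$ in $L_2$ and, by (1), $O(1)$ in $H^m$. Part (a) follows from (7).

For (c), note that $v_c\lesssim1$ on $W_{k,l}$ and that $\mathcal L_t(B)\le\min(Dv_c/t,\|\theta_B\|^2)$. The blocks starting at an index at most $\ell/h_t$ contribute $\lesssim\ell^{-1}(\ell/h_t+D)/t\lesssim h_t^{2m}$. The other blocks have eigenvalues at least $h_t^{-2m}$, so they contribute at most $h_t^{2m}|f_k|_m^2$. Apply (b) with $\Lambda\ge C$. ∎

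## EC.5. Proof of Proposition 4

Consider the tip described in Section 4.3. Write $\delta=\delta_{1,j}$ and $\gamma_l=\gamma_{1,l}$, and let $z^*$ be the zero of $\delta$ near $\bar z$. Near $z^*$ we have $\delta'\asymp1$. By Proposition 2(a), the policy uses the correct $\kappa\ge\frac32$, so $\beta<1$.

Since $s-2\ge2$, for each $l\ne j$ we have

$$\Big|\Big\{(x_{j'})_{j'\ne j,l}:\sum_{j'\ne j,l}\gamma_{j'}(x_{j'})\le y\Big\}\Big|\lesssim y.\tag{11}$$

Put $\rho_q=h_{t_q}^\beta$. We prove by induction that, with high probability,

$$\tilde g_q\text{ has the sign of }g\text{ on }\mathcal T\cap\{|g|>w\rho_q\}.\tag{12}$$

For $q=1$ this holds because $n_0^{-1/5}\le w\rho_1$. Assume (12) and condition on the first $t_{q-1}$ rounds. Abbreviate $t=t_q$, $h=h_t$, $\rho=\rho_q$, and $e_{k,l}=\hat f_{k,l}^{t_{q-1}}-f_{k,l}$.

*Step 1: The sample on each interval.* For $x_j$ near $z^*$, the set $U_q$ contains $\{g>\max(w\rho,\delta(x_j)/2)\}$ and is contained in $\{g\ge-w\rho\}$. When $x_j\notin Z_{1,j}$, this follows from (12). When $x_j\in Z_{1,j}$, it follows from $\delta(x_j)/2>2w$.

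Consequently $|\hat z-z^*|\lesssim w\rho$. Thus $\delta\lesssim y_i$ on $M_i$, and $\delta\gtrsim y_i$ on the right quarter of $M_i$. By (3) and (4), the $j$-th marginal density of $p\mathbb 1_{U_q}$ is $\lesssim y_i^\kappa$ on $M_i$ and $\gtrsim y_i^\kappa$ on its right quarter. Points of $U_q$ with $x_j\in M_i$ satisfy $\sum_{l\ne j}\gamma_l\lesssim y_i\lesssim\eta$, so $x_l\in W_{1,l}$ for $l\ne j$.

Let $\ell_i=|M_i|$ and $n_i=t\ell_iy_i^\kappa$. We have $\ell_i\asymp y_i/i$, $\ell_i\le2\rho$, and $ty_i^{2m+\kappa}=i^{2m+1}$. Hence

$$n_i\asymp y_i\ell_i^{-2m}\gtrsim\rho^{1-2m},$$

which is at least a power of $T$. By the Chernoff bound, with high probability, every polynomial $P$ of degree below $m$ satisfies

$$\sum_{(i)}P(X_j)^2\asymp n_i\sup_{M_i}P^2\qquad\text{for all }i.$$

Here $\sum_{(i)}$ runs over the sample used on $M_i$.

*Step 2: The fit.* Let $\Delta_i=\sup_{M_i}|\tilde f-f_{1,j}|$. Least squares is an orthogonal projection. Comparing the fit with the Taylor polynomial of $f_{1,j}$ therefore gives

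$$\Delta_i^2\lesssim\ell_i^{2m-1}\int_{M_i}(f_{1,j}^{(m)})^2+\frac{\zeta_i}{n_i}+\frac1{n_i}\sum_{(i)}\sum_{l\ne j}e_{1,l}(X_l)^2,\tag{13}$$

where, given the covariates, $\zeta_i$ is chi-squared with $m$ degrees of freedom.

By Proposition 3(a) and $h\le\rho$, with high probability every $\Delta_i$ and every $\|e_{k,l}\|_\infty$ is $O(\rho^{m-1/2}\sqrt{\log T})=o(w\rho_{q+1})$. To the left of $M_1$ we have $g\le\delta<0$, so arm 2 is optimal. This proves (12) for $q+1$.

*Step 3: Regret in epoch $q+1$.* Suppose that the policy errs at $x\in\mathcal T$ with $x_j\in M_i$. Then $|g(x)|\le2s\Delta_i$, or $|g(x)|\le2s|e_{k,l}(x_l)|$ for some $(k,l)\ne(1,j)$. We integrate $|g|$ over each of these sets, using Proposition 2(b).

- For $l\ne j$, integrate over $x_j$ first and use (11). The result is $\lesssim\eta\|e_{k,l}\|^2_{L_2(W_{k,l})}$.
- For $(k,l)=(2,j)$, (4) gives $\lesssim\eta^{\kappa-1}\|e_{2,j}\|^2_{L_2(W_{2,j})}$.
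- For the terms $\Delta_i\le y_i$, (4) gives $\lesssim\sum_i\ell_iy_i^{\kappa-1}\Delta_i^2$.

By Proposition 3(c), the first two have expectation $\lesssim\eta^{1/2}h^{2m}$.

For the third, let $n$ be the number of intervals, so that $(nh)^\beta\lesssim\eta$. Insert (13). The first two terms of (13) contribute, up to constants,

$$\max_{i\le n}y_i^{\kappa-1}\ell_i^{2m}\lesssim h^{2m}(nh)^{1-\beta}\qquad\text{and}\qquad\sum_{i\le n}\frac1{ty_i}\lesssim h^{2m}(nh)^{1-\beta}.$$

The functions $e_{1,l}$ are fixed before epoch $q$. By (11),

$$\mathbb E\sum_{(i)}e_{1,l}(X_l)^2\lesssim t\ell_iy_i\,\mathbb E\|e_{1,l}\|_{L_2(W_{1,l})}^2.$$

So the last term of (13) contributes $\lesssim h^{2m}\sum_i\ell_i\lesssim\eta h^{2m}$.

Since $(1-\beta)/\beta=(\kappa-1)/(2m+1)\ge1/(4m+2)$, the regret per round is $\lesssim\eta^{1/(4m+2)}h^{2m}$. Sum over the $t_q$ rounds of epoch $q+1$, over the epochs, and over the finitely many tips. ∎

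## EC.6. Proof of Theorem 2

*Step 1: A cutoff.* Let $\chi(x)=\prod_j\chi_j(x_j)$, where each $\chi_j$ is continuous, takes values in $[0,1]$, and vanishes near $E_j$. On the support of $\chi$, all partial derivatives of $g^0$ are bounded away from zero. Writing $\Gamma$ as a union of graphs in direction $l$ gives

$$\int\psi\,\chi\,d\nu=\int\sum_{x_l:\,g^0(x)=0}\frac{\psi\chi p}{|\partial_lg^0|}\,dx_{-l}.\tag{14}$$

Taking $l\ne j$ shows that the $j$-th marginal of $\chi\nu$ has a continuous density $b_j^\chi$. It also shows that $a_{1,j},a_{2,j}>0$ wherever $b_j^\chi>0$. Since $s\ge2$, the measure $\nu$ gives no mass to any hyperplane $\{x_j=\text{const}\}$. So $b_j$ exists, and $b_j^\chi\uparrow b_j$ almost everywhere as the $\chi_l$ increase to one off $E_l$.

Fix $0<I'<I$. By monotone convergence and Riemann approximation, we can choose $\chi$ and finitely many intervals $c$, disjoint within each coordinate, such that

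$$\mathcal I:=\sum_c|c|\,v_c\,b_c^{1+1/(2m)}>I'.$$

In this proof $b_c=\min_cb_j^\chi>0$, $a_{k,c}=\max_ca_{k,j}$, and $v_c=\sigma^2(1/a_{1,c}+1/a_{2,c})$.

*Step 2: A prior.* Fix $0<\epsilon<1$ and let $\omega=(1-\epsilon)\omega_T(\mathcal I)$. Constants may now depend on all of these choices. Use the bases of $H_0^m(c)$, extended by zero. For the indices with $\epsilon^{2m}\le\lambda_{c,i}/(b_c\omega^{2m})<1$, draw independent coefficients

$$\theta_{c,i}\sim N(0,\tau_{c,i}^2),\qquad\tau_{c,i}^2=\frac{v_c}T\Big(\frac{b_c\omega^{2m}}{\lambda_{c,i}}-1\Big)\le\frac CT.$$

There are $N\asymp T^{1/(2m+1)}$ of them. Put $u_c=\sum_i\theta_{c,i}\phi_{c,i}$ and $u=\sum_cu_c=\theta^\top\phi$. With $\vartheta_c=a_{2,c}/(a_{1,c}+a_{2,c})$, define

$$f_1=f_1^0+\sum_c\vartheta_cu_c,\qquad f_2=f_2^0-\sum_c(1-\vartheta_c)u_c.$$

Then $g=g^0+u$ and $|f_k-f_k^0|_m\le|u|_m$. By (1) and (2),

$$\mathbb E|u|_m^2=\sum\lambda_{c,i}\tau_{c,i}^2\le(1+o(1))\frac{2m\,\omega^{2m+1}\mathcal I}{(2m+1)\pi T}=(1+o(1))(1-\epsilon)^{2m+1}Q.$$

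Each summand is at most $C/N$. By Bernstein's inequality, $|u|_m^2\le Q$ outside an event of probability $e^{-N/C}$.

When $|u|_m^2\le Q$, we have $\|\theta\|^2\le CN^{-2m}\le CN/T$. By (7), each $\|u_c\|_{C^1}$ is then at most $CN^{3/2-m}$, and so $f\in\mathcal N_r$ for large $T$. By Cauchy–Schwarz, the exceptional event contributes less than any power of $1/T$ to the expectations below.

It therefore suffices to bound the Bayes regret $\bar R$ of an arbitrary policy from below. We may assume that $\bar R\le\mathsf C(\mathcal I)T^{1/(2m+1)}$.

*Step 3: From decisions to estimates.* Let $w=1/\log T$. For $x\in\Gamma\cap\operatorname{supp}\chi$, consider the segment $\{x+y\mathbf e_1:|y|\le w\}$. For large $T$, these segments are disjoint and lie in the cube. Suppose that $\gamma=\partial_1g^0(x)>0$; the other sign is symmetric.

Uniformly along the segment, $p=(1+o(1))p(x)$ and $\partial_1g=(1+o(1))\gamma$. So $g$ has a single zero $y^*$ on it, and $-\gamma y^*=(1+o(1))u(x)$.

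Let $\varpi(y)$ be the probability of pulling arm 1 in round $t+1$, given the first $t$ rounds and $X_J=x+y\mathbf e_1$. Define the statistics

$$\hat y=w-\int_{-w}^w\varpi,\qquad\hat u_t(x)=-\gamma\hat y.$$

Put $m_-=\int_{-w}^{y^*}\varpi$ and $m_+=\int_{y^*}^w(1-\varpi)$, so that $\hat y-y^*=m_+-m_-$. The loss is smallest when both masses are adjacent to $y^*$. Hence

$$\int_{-w}^w|y-y^*|\,\big|\varpi(y)-\mathbb 1\{y>y^*\}\big|\,dy\ge\frac{m_-^2+m_+^2}2\ge\frac{(\hat y-y^*)^2}2.$$

Integrate over the segments using (14), and note that $\int u^2\chi\,d\nu\le C\|\theta\|^2\le CN/T$. The Bayes regret in round $t+1$ is at least

$$\frac{1-o(1)}2\int\mathbb E(\hat u_t-u)^2\,\chi\,d\nu-o(N/T).\tag{15}$$

*Step 4: Information.* Let $\Xi$ be the gradient in $\theta$ of the log joint density of $\theta$ and the first $t$ rounds. Integration by parts gives $\mathbb E[(\hat u_t(x)-u(x))\Xi]=\phi(x)$. The scores of the rounds are martingale differences, so

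$$\mathbb E\Xi\Xi^\top=\operatorname{diag}(\tau_{c,i}^{-2})+\sigma^{-2}\sum_{t'\le t}\mathbb E\,\nabla_\theta f_{A_{t'}}(X_{t'})\nabla_\theta f_{A_{t'}}(X_{t'})^\top.$$

The expected number of rounds in which the policy does not follow $g^0$ is at most

$$T\,\mathbb P(|g^0(X)|\le2w)+\bar R/w+o(1)=o(T).$$

Since $\|\phi(x)\|^2\le CN$, replacing the policy by the one that follows $g^0$ changes the last sum by $o(TN)$ in nuclear norm.

For that policy, the entries within coordinates form a matrix bounded above by $t\operatorname{diag}(1/v_c)$, because

$$\vartheta_c^2a_{1,c}+(1-\vartheta_c)^2a_{2,c}=\sigma^2/v_c.$$

The entries across coordinates have Frobenius norm at most $Ct$, by Bessel's inequality and the boundedness of $p$. Their nuclear norm is thus at most $CT\sqrt N$. Therefore

$$\mathbb E\Xi\Xi^\top\preceq G^{-1}+\mathcal E,\qquad G=\operatorname{diag}\big((\tau_{c,i}^{-2}+t/v_c)^{-1}\big),$$

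where $\mathcal E$ has nuclear norm $o(TN)$ uniformly in $t$.

Expanding $\mathbb E(\hat u_t-u-\phi^\top G\Xi)^2\ge0$ yields

$$\mathbb E(\hat u_t-u)^2\ge\phi^\top G\phi-\phi^\top G\mathcal EG\phi.$$

The matrix $\int\phi\phi^\top\chi\,d\nu$ has bounded operator norm, and its diagonal entries are at least $b_c$. Also $\|G\|\le C/T$. So the integral in (15) is at least

$$\sum_{c,i}b_c(\tau_{c,i}^{-2}+t/v_c)^{-1}-o(N/T).$$

*Step 5: Summation.* We have

$$\sum_{t=0}^{T-1}(\tau_{c,i}^{-2}+t/v_c)^{-1}\ge v_c\log\Big(1+\frac{T\tau_{c,i}^2}{v_c}\Big)=v_c\log\frac{b_c\omega^{2m}}{\lambda_{c,i}}.$$

By (1) and (15),

$$\bar R\ge(1-o(1))\frac{m\mathcal I\omega}\pi\int_\epsilon^1\log\frac1y\,dy.$$

Use (2), and let $\epsilon\to0$ and $I'\uparrow I$. ∎

## EC.7. Proof of Theorem 4

Here $E_j=\{0,\frac13,1\}$, and $(x_j-\frac13)^2$ takes the values $\frac19,0,\frac49$ on it. No sum of these values equals $\frac1{16}$. So the instance is generic, and arm 1 is optimal on a ball inside the cube.

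Let $s=3$. By Archimedes' theorem on spherical zones, $b_j$ is a positive constant on the projection of the ball. The density $a_{1,j}$ vanishes linearly at the ends of that projection. Thus $I=\infty$, and Theorem 2 applies.

Now let $s\le2$. Put $\kappa=(s-1)/2$, $h=T^{-1/(2m+\kappa)}$, and $\Delta=\epsilon h^{m-1/2}$. Let $\psi$ be a smooth function with values in $[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes off $[-1,1]$. Obtain $f^1$ by adding $\Delta\psi((x_1-\frac7{12})/h)$ to $f_1^0$. For small fixed $\epsilon$ and large $T$, we have $f^1\in\mathcal N_r$.

Suppose that $R_T(\Pi,f^0)\le1/h$, since otherwise we are done. The part of the slab $\{|x_1-\frac7{12}|\le h\}$ on which $g^0\ge-h$ has volume $\lesssim h^{1+\kappa}$. Each pull of arm 1 elsewhere in the slab costs at least $h$. So under $f^0$, arm 1 is pulled in the slab $\lesssim Th^{1+\kappa}+h^{-2}$ times in expectation. The Kullback–Leibler divergence between the laws of the history under $f^0$ and $f^1$ is therefore

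$$\lesssim\Delta^2(Th^{1+\kappa}+h^{-2})\lesssim1.$$

The set

$$\Big\{|x_1-\tfrac7{12}|\le\tfrac h2,\ \ -\tfrac23\Delta\le g^0\le-\tfrac13\Delta\Big\}$$

has volume $\gtrsim\Delta h^\kappa$. On it the two instances have different optimal arms, and both gaps are at least $\Delta/3$. Apply the testing bound in each round, conditionally on $X_t$ falling in this set. We obtain

$$R_T(\Pi,f^0)+R_T(\Pi,f^1)\gtrsim T\Delta^2h^\kappa\asymp\frac1h=T^{1/(2m+\kappa)}.$$

This is the claimed bound for $s=1$ and $s=2$. ∎
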